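# How Many Normalization Levels Single Out $u^m$ and $u\cdot\log(u)$ Among Smooth Convex Fuzzy Clustering Methods: Four for Two Clusters, Three for More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Kreinovich, and Kanzawa derived the functions $u^m$ and $u\cdot\log(u)$ from invariance under all rescalings of the membership degrees. We study how far this assumption can be reduced for continuously differentiable, strictly convex methods, by letting the sum of an object's degrees take only finitely many values, called levels. For two clusters, three levels never suffice: every triple admits an infinite-dimensional family of other exactly invariant methods. This lower bound is sharp. A finite set of levels in $[0.95,1]$ containing 1 suffices for two clusters if and only if it has at least four elements and lies in no arithmetic and no geometric progression. For three or more clusters, the smallest sufficient number of levels is three.

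**Keywords:** fuzzy clustering, normalization invariance, lower bound, mean-periodic functions

## 1 Formulation of the Problem

**Fuzzy clustering: a brief reminder.** Let $J_{xi}$ be the squared distance from an object $x$ to the center of cluster $i$, and let $u_{xi}\ge0$ be the corresponding membership degree. Many methods [1, 7] select the centers and the degrees by minimizing

$$\sum_{x,i}\bigl(A(u_{xi})\cdot J_{xi}+B(u_{xi})\bigr)$$

subject to $\sum_i u_{xi}=1$. Fuzzy $c$-means uses $A(u)=u^m$ and $B=0$. The entropy method uses $A(u)=u$ and a multiple of $u\cdot\log(u)$ as $B(u)$.

**The known explanation.** The degrees could equally well add up to another number $\lambda$, which we call the *level*. Kosheleva, Kreinovich, and Kanzawa [5] require that multiplying all degrees by any $\lambda>0$ preserves comparisons between values of the objective function. They prove that, up to inessential terms, a non-trivial measurable method with this property has $A(u)=u^m$. Its function $B(u)$ is proportional to $u^m$ or, when $m=1$, to $u\cdot\log(u)$. Their proof uses only one object and two clusters, but it uses a continuum of levels.

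**Natural question.** Are finitely many levels enough? If so, how many, and which ones? And is it enough to compare only the optimal degrees?

**What earlier work suggests.** In economics, Bergson [2] obtained powers and logarithms from the assumption that the optimal budget shares of an additive utility are the same at all incomes. It is also known that two suitable scaling factors can often replace all factors. For example, Reich [8] showed that the factors 2 and 3 force homogeneity of the usual insurance premium principles. A single factor typically leaves log-periodic solutions [10].

Two factors connect three levels, so one would expect the answer to be three. However, in the two-factor results, the factors can be applied repeatedly, and this produces infinitely many levels. Here we have only the given ones.

**What we do in this paper.** For three or more clusters, the known argument can be adapted, and the answer is indeed three (Proposition 1). Our main results concern two clusters, the case on which the proof in [5] rests. There, every triple of levels fails (Proposition 2), and so does every finite set of rational levels (Proposition 3). For smooth convex methods, we then find all sufficient finite sets of levels in $[0.95,1]$ (Proposition 4). Two-point distributions are also exceptional in other characterizations of information measures; see [3].

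## 2 Our Answer

**Main idea: two clusters give only a reflection symmetry.** With three clusters, invariance forces a certain function of the degree to be constant. With two clusters, it only forces this function to take equal values at $p$ and $1-p$. We will determine when these reflections, combined with rescalings, still force a constant.

Below, $p=(p_1,\ldots,p_c)$ has non-negative coordinates with sum 1, all $J_i$ are positive, and

$$F(u,J)\stackrel{\text{def}}{=}\sum_{i=1}^c\bigl(A(u_i)\cdot J_i+B(u_i)\bigr).$$

We put $B_m(u)=u^m$ for $m>1$, and $B_1(u)=u\cdot\log(u)$.

**Definition 1.**

- *A method $(A,B)$ is* regular *if $A$ and $B$ are continuous on $[0,1]$ and continuously differentiable on $(0,1)$, $A(0)=0$, $A'>0$ on $(0,1)$, and $J\cdot A+B$ is strictly convex for every number $J>0$.*
- *A regular method is* standard *if $A(u)=a\cdot u^m$ and $B(u)=b\cdot B_m(u)+b_0+b_1\cdot u$ for some $a>0$, $m\ge1$, $b$, $b_0$, and $b_1$.*
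- *A* set of levels *is a finite set $\Lambda\subset(0,1]$ containing 1. It is* arithmetic *if $\Lambda\subset1+\delta\mathbb Z$ for some $\delta>0$, and* geometric *if $\Lambda\subset\{1,q,q^2,\ldots\}$ for some $q\in(0,1)$.*
- *A regular method is* $\Lambda$-invariant for $c$ clusters *if, for every $J$, the vector $p$ minimizing $F(\lambda p,J)$ is the same for all $\lambda\in\Lambda$.*
- *It is* strongly $\Lambda$-invariant for $c$ clusters *if, for each $\lambda\in\Lambda$, there are $\alpha>0$ and $\beta$ such that $F(\lambda p,J)=\alpha\cdot F(p,J)+\beta$ for all $p$ and $J$.*
- *The set $\Lambda$ is* sufficient for $c$ clusters *if every regular method that is $\Lambda$-invariant for $c$ clusters is standard.*

*Comment.* The standard methods are the regular members of the family found in [5]. They are strongly invariant for all $\Lambda$ and $c$.

Strong invariance implies that comparisons are preserved between the given levels, as in [5], and this in turn implies invariance. Our counterexamples will be strongly invariant, while our positive results will use only invariance. So, the results hold for all three notions.

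**Reduction to a functional equation.** For a fixed $s\ge0$ and a function $h$ on $(0,1)$, let

$$h_\lambda(u)\stackrel{\text{def}}{=}\lambda^{-s}h(\lambda u)-h(u).$$

We call a function *symmetric* if it does not change under $u\to1-u$. We call $h$ *elementary* if $h(u)=a\,u^s+b$ (when $s>0$) or $h(u)=a\log(u)+b$ (when $s=0$).

**Lemma 1.** *Suppose that, for every $s\ge0$, each continuous $h$ satisfying*

$$h_\lambda(p_1)=\ldots=h_\lambda(p_c)\quad\text{for all }\lambda\in\Lambda\text{ and all }p\text{ with positive coordinates}\tag{1}$$

*is elementary. Then $\Lambda$ is sufficient for $c$ clusters.*

**Proof of Lemma 1.** Take a regular invariant method. By convexity, a positive vector $p$ is optimal at level $\lambda$ exactly when $J_iA'(\lambda p_i)+B'(\lambda p_i)$ does not depend on $i$.

For all large $L$, the values $J_i=(L-B'(p_i))/A'(p_i)$ are positive and make $p$ optimal at level 1, hence also at level $\lambda$. So, for $r_i=A'(\lambda p_i)/A'(p_i)$, the expression

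$$L\cdot r_i+B'(\lambda p_i)-r_i\cdot B'(p_i)$$

does not depend on $i$. Since $L$ varies, neither $r_i$ nor $B'(\lambda p_i)-r_iB'(p_i)$ depends on $i$.

The first fact is (1) for $h=\log A'$ and $s=0$. Thus $A'$ is proportional to $u^{m-1}$ for some $m$. The function $A$ is a limit of the convex functions $A+B/J$, so $m\ge1$. Now $r_i=\lambda^{m-1}$, and the second fact is (1) for $h=B'$ and $s=m-1$. Integration shows that the method is standard. The lemma is proven.

**Lemma 2.** *If $\Lambda$ is not geometric, $h$ is continuous, and all $h_\lambda$, $\lambda\in\Lambda$, are symmetric polynomials, then $h$ is elementary.*

**Proof of Lemma 2.** Choose $\lambda,\mu\in\Lambda\setminus\{1\}$ with $\log\lambda/\log\mu$ irrational. For integers $n\ge0$, let $e_n(u)=u^n/(s-n)$ if $n\ne s$, and $e_n(u)=-u^n\log(u)$ if $n=s$. For $0<\nu<1$, we have

$$(e_n)_\nu(u)=I_n(\nu)\,u^n,\qquad I_n(\nu)=\int_\nu^1t^{n-s-1}\,dt>0.$$

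So, for some finite sum $\sum b_ne_n$, the difference $g=h-\sum b_ne_n$ satisfies $g_\lambda=0$.

The function $G(u)=u^{-s}g(u)$ is then unchanged under $u\to\lambda u$, and hence bounded. Its increment $G(\mu u)-G(u)=u^{-s}g_\mu(u)$ is also unchanged under $u\to\lambda u$. Since $g_\mu$ is a polynomial, this increment is a constant, and boundedness of $G$ makes it 0. As a continuous function of $\log(u)$, $G$ thus has two incommensurable periods, so it is constant. Therefore

$$h=a\,u^s+\sum b_ne_n,\qquad h_\nu=\sum b_nI_n(\nu)\,u^n.$$

Suppose that the largest index $n$ with $b_n\ne0$ is positive. The complex roots of a symmetric polynomial of degree $n$ add up to $n/2$. Hence

$$-\frac{b_{n-1}I_{n-1}(\nu)}{b_nI_n(\nu)}=\frac n2\quad\text{for both }\nu=\lambda\text{ and }\nu=\mu.$$

But $I_n(\nu)/I_{n-1}(\nu)$ is the mean of $t$ over $[\nu,1]$ with weight $t^{n-s-2}$, and this mean strictly increases with $\nu$. This contradiction shows that $h=a\,u^s+b_0e_0$. The lemma is proven.

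**Proposition 1.** *A geometric set of levels is not sufficient for any $c\ge2$. Every other set of levels is sufficient for every $c\ge3$.*

**Proof of Proposition 1.** If $\Lambda\subset\{1,q,q^2,\ldots\}$, take $A(u)=u$ and

$$B(u)=u\log(u)+\varepsilon\,u\,\sin\bigl(2\pi\log(u)/\log(q)\bigr).$$

For small $\varepsilon\ne0$, we have $uB''(u)=1+O(\varepsilon)>0$, so the method is regular. It is not standard. It is strongly invariant because $B(\lambda u)=\lambda B(u)+\lambda\log(\lambda)\,u$ for $\lambda\in\Lambda$.

If $c\ge3$, then (1) gives $h_\lambda(x)=h_\lambda(y)$ whenever $x+y<1$. Comparing any two arguments with a small third one, we see that $h_\lambda$ is constant. Now apply Lemmas 2 and 1. The proposition is proven.

**How we construct counterexamples for two clusters.** From now on, $c=2$ and $p$ is a number. Let

$$\varphi_\nu[h](p)\stackrel{\text{def}}{=}\nu^{-s}\bigl(h(\nu p)-h(\nu(1-p))\bigr).$$

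We say that a regular method *gives new degrees* if no standard method has the same optimal two-cluster degrees at level 1 for all $J$.

**Lemma 3.** *Let $m\ge1$ and $s=m-1$. Let $h\in C^1[0,1]$ satisfy $|h'(u)|\le C\,u^{m-2}$ on $(0,1]$, and let $\varphi_\nu[h]$ be the same for all $\nu\in\Lambda$. Then, for all small $\varepsilon\ne0$, the method*

$$A(u)=u^m,\qquad B(u)=B_m(u)+\varepsilon\int_0^uh(t)\,dt\tag{2}$$

*is regular and strongly $\Lambda$-invariant for two clusters. It is non-standard if $h$ is not a linear combination of $1$ and $B_m'$. It gives new degrees if $\varphi_1[h]$ is not a multiple of $\varphi_1[B_m']$.*

**Proof of Lemma 3.** The function $B_m''$ is a positive multiple of $u^{m-2}$, so $B''>0$ for small $\varepsilon$. For $\nu\in\Lambda$, the derivative of

$$B(\nu p)+B(\nu(1-p))-\nu^m\bigl(B(p)+B(1-p)\bigr)$$

equals $\nu^m(\varphi_\nu[B']-\varphi_1[B'])=0$. This gives strong invariance. The claim about non-standard methods follows from the definition.

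For $0<p<1$, the pairs $(J_1,J_2)$ for which $(p,1-p)$ is optimal form a ray on the line

$$J_1A'(p)-J_2A'(1-p)+\varphi_1[B'](p)=0.$$

A standard method with the same degrees has the same lines. Their slopes show that its exponent is $m$. Their intercepts then show that $\varphi_1[B']$, and hence $\varphi_1[h]$, is a multiple of $\varphi_1[B_m']$. The lemma is proven.

**Proposition 2 (three levels are never enough).** *Let $\Lambda=\{1,\lambda,\mu\}$ with $1>\lambda>\mu>0$, and let $m\ge1$. There is an infinite-dimensional space $V$ of real entire functions such that, for each non-zero $h\in V$ and all small $\varepsilon\ne0$, the method (2) is regular, strongly $\Lambda$-invariant for two clusters, and non-standard. If $(1-\mu)/(1-\lambda)$ is not an integer, $V$ can be chosen so that all these methods give new degrees.*

**Proof of Proposition 2.** We start with a wave that the levels 1 and $\lambda$ cannot detect, and correct its effect at level $\mu$ by waves of lower and lower frequencies. Let $s=m-1$.

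*Choosing the frequencies.* The rational numbers in the multiplicative group generated by $\lambda$ and $\mu$ form a finitely generated group. So, only finitely many primes occur in their factorizations. Let $n$ be any other prime, and put

$$\omega=\frac{2\pi n}{1-\lambda},\qquad\Omega=\{\omega\,\mu^j(\mu/\lambda)^l:\ j,l=0,1,2,\ldots\}.$$

Then $\sum_{\xi\in\Omega}\xi<\infty$, and $\Omega$ can be listed in decreasing order. Moreover,

$$\sin\bigl(\xi(1-\lambda)/2\bigr)\ne0\quad\text{for }\xi\in\Omega\setminus\{\omega\}.\tag{3}$$

Otherwise we would have $\xi/\omega=r/n$ for an integer $0<r<n$, contrary to the choice of $n$.

*Choosing the amplitudes.* We construct functions $y_\xi(\nu)=a_\xi\cos(\xi\nu/2)+b_\xi\sin(\xi\nu/2)$, equal to zero for $\xi\notin\Omega$, such that

$$\nu^{-s}y_\xi(\nu)=\mu^{-s}y_{\nu\xi/\mu}(\mu)\quad\text{for all }\xi>0\text{ and }\nu\in\Lambda.\tag{4}$$

For $\nu=\mu$ this is automatic. For $\xi\notin\Omega$ both sides vanish, because $\Omega$ is closed under multiplication by $\mu/\nu$. For $\xi=\omega$, we need $y_\omega(1)=y_\omega(\lambda)=0$, and we take

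$$y_\omega(\nu)=\sin\bigl(\omega(1-\nu)/2\bigr).$$

For each subsequent $\xi\in\Omega$, equation (4) prescribes $y_\xi(1)$ and $y_\xi(\lambda)$ in terms of higher frequencies. By (3), these two values determine $y_\xi$:

$$y_\xi(\nu)=\frac{y_\xi(1)\sin(\xi(\nu-\lambda)/2)+y_\xi(\lambda)\sin(\xi(1-\nu)/2)}{\sin(\xi(1-\lambda)/2)}.\tag{5}$$

For $\xi\le1$, the denominator is at least $\xi(1-\lambda)/4$. So, (4) and (5) give

$$|y_\xi(\mu)|\le\frac{2\mu^{-s}}{1-\lambda}\bigl(|y_{\xi/\mu}(\mu)|+|y_{\lambda\xi/\mu}(\mu)|\bigr).$$

Choose $M>0$ with $4\mu^{-s}(\mu/\lambda)^M\le1-\lambda$. Choose $C$ so that $|y_\xi(\mu)|\le C\xi^{-M}$ for the finitely many $\xi\in\Omega$ exceeding 1. By induction, this bound holds on all of $\Omega$. By (4) and (5), we then have $|a_\xi|+|b_\xi|=O(\xi^{-M-1})$ as $\xi\to0$.

*Adding the waves.* Fix a multiple $N$ of 4 with $N\ge\max(M+2,m)$. The numbers $M$ and $N$ do not depend on $n$. Let

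$$w_\xi(u)=a_\xi\sin(\xi u)-b_\xi\cos(\xi u),\qquad K_n=\sum_{\xi\in\Omega}\xi^Nw_\xi.$$

The coefficients of this series are absolutely summable and its frequencies are bounded, so $K_n$ is entire. Let $E_n$ be the entire function with $E_n^{(N)}=K_n$ and $E_n(u)=O(u^N)$ at 0.

The addition formulas give

$$w_\xi(\nu p)-w_\xi(\nu(1-p))=2y_\xi(\nu)\sin\bigl(\nu\xi(p-\tfrac12)\bigr).$$

Using (4) and substituting $\eta=\nu\xi$, we get, for each $\nu\in\Lambda$,

$$\frac{d^N}{dp^N}\varphi_\nu[E_n](p)=2\mu^{-s}\sum_{\eta\in\mu\Omega}\eta^Ny_{\eta/\mu}(\mu)\sin\bigl(\eta(p-\tfrac12)\bigr).\tag{6}$$

The right-hand side does not depend on $\nu$. Thus $\varphi_\lambda[E_n]-\varphi_1[E_n]$ and $\varphi_\mu[E_n]-\varphi_1[E_n]$ are polynomials of degree less than $N$.

*Removing the polynomials.* The coefficients of an absolutely convergent trigonometric series are uniquely determined by its sum. Different functions $K_n$ have different highest frequencies, so the $E_n$ are linearly independent. On their span, the vanishing of both polynomials amounts to at most $2N$ linear conditions. These conditions define an infinite-dimensional space $V_0$, all of whose members satisfy the assumptions of Lemma 3. As $V$, we take a complement in $V_0$ to its intersection with the span of $1$ and $B_m'$.

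If $(1-\mu)/(1-\lambda)$ is not an integer, then $y_\omega(\mu)=\sin(\pi n(1-\mu)/(1-\lambda))$ vanishes for at most one prime $n$, which we discard. The series (6) then also have different highest frequencies. So, $h\mapsto\varphi_1[h]$ is injective on $V_0$, and the functions $h$ for which $\varphi_1[h]$ is a multiple of $\varphi_1[B_m']$ form a subspace of dimension at most one. In this case, we take as $V$ a complement to that subspace. The proposition is proven.

**Proposition 3 (many levels can also fail).** *No arithmetic set of levels is sufficient for two clusters. In particular, no finite set of rational levels is sufficient. Moreover, every set of at least three levels can be moved by an arbitrarily small amount to a rational, non-geometric set $\Lambda$ for which some regular method is strongly $\Lambda$-invariant for two clusters and gives new degrees.*

**Proof of Proposition 3.** We use Lemma 3 with $m=1$. If $\Lambda\subset1+\delta\mathbb Z$, then $h(u)=\cos(2\pi(u-\frac12)/\delta)$ satisfies $\varphi_\nu[h]=0$ for all $\nu\in\Lambda$. This proves the first claim.

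For a set of $k+1\ge3$ levels, fix distinct primes $q_0,\ldots,q_k$. Take positive integers $n_0>\ldots>n_k$ such that

$$n_j\equiv0\pmod{q_j},\qquad n_j\equiv1\pmod{q_l}\quad\text{for }l\ne j.$$

By the Chinese remainder theorem, each $n_j$ ranges over a residue class modulo $q_0\cdots q_k$. So, the levels $\lambda_j=n_j/n_0$ can approximate the given ones as closely as we like. They do not form a geometric set, since $q_1$ divides $n_1$ but neither $n_0$ nor $n_2$.

Let $\tau=\prod_r(n_r/q_r)$ and $v_j(u)=\cos\bigl(\frac{2\pi\tau}{\lambda_j}(u-\frac1{2n_0})\bigr)$. Then

$$\varphi_{\lambda_l}[v_j](p)=-2\sin\Bigl(\pi\,\frac{n_l-1}{q_j}\prod_{r\ne j}\frac{n_r}{q_r}\Bigr)\cdot\sin\Bigl(2\pi\tau\frac{\lambda_l}{\lambda_j}(p-\tfrac12)\Bigr).$$

By the congruences, the first sine vanishes exactly when $l\ne j$. Hence some linear combination $h$ of the $v_j$ satisfies $\varphi_\nu[h](p)=\sin(2\pi\tau(p-\frac12))$ for every $\nu\in\Lambda$. This is not a multiple of $\varphi_1[B_1'](p)=\log(p/(1-p))$. The proposition is proven.

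**A tool for the converse: mean-periodic functions.** We now show that, for close levels, there are no other obstructions. We need some classical facts from the theory of Schwartz [9] and Kahane [4], whose short proofs we recall.

Let $\mathcal M_\ell$ consist of the continuous functions $f$ on $\mathbb R$ that satisfy, for all $u$, some equation

$$\sum_{j=0}^n\gamma_jf(u+t_j)=0,\qquad n\ge1,\quad\gamma_j\ne0,\quad0\le t_0<\ldots<t_n\le\ell.\tag{7}$$

**Lemma 4.**

1. *If $f\in\mathcal M_\ell$ and $g\in\mathcal M_{\ell'}$, then $f+g\in\mathcal M_{\ell+\ell'}$, and $f(au+b)\in\mathcal M_{\ell/|a|}$ for $a\ne0$.*
2. *A continuous function on $(\alpha+t_0,\beta+t_n)$ satisfying (7) for $\alpha<u<\beta$ extends to a member of $\mathcal M_\ell$. A member of $\mathcal M_\ell$ that vanishes on an interval longer than $\ell$ is zero.*
3. *For $f\in\mathcal M_\ell$, the transform $\widehat f(z)=\int_0^\infty f(u)e^{-zu}du$ extends meromorphically to $\mathbb C$. The transform of $f(1-u)$ is $-e^{-z}\widehat f(-z)$ plus an entire function.*
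4. *If this transform $\widehat f$ has no non-zero poles, then $f$ is a polynomial.*

**Proof of Lemma 4.** For part 1, compose the two difference operators, or change the variable. For part 2, solve (7) for its last or first term and proceed step by step to the right or left. The same procedure gives $|f(u)|\le Ce^{C|u|}$.

Integrating (7) against $e^{-zu}$ shows that $\int_0^\infty f(u)e^{-zu}du$ for $\operatorname{Re}z>C$, and $-\int_{-\infty}^0f(u)e^{-zu}du$ for $\operatorname{Re}z<-C$, both equal

$$\frac{\sum_j\gamma_je^{zt_j}\int_0^{t_j}f(u)e^{-zu}\,du}{\sum_j\gamma_je^{zt_j}}.$$

Since the transform of $f(1-u)$ is $e^{-z}\int_{-\infty}^1f(v)e^{zv}dv$, this proves part 3.

For part 4, subtract a polynomial from $f$ to remove the pole at 0. The difference still satisfies an equation of type (7). Its transform is an entire quotient of entire functions of finite order, so it has finite order [6]. The two integrals show that it is bounded outside a vertical strip. By the Phragmén–Lindelöf principle it is bounded everywhere, hence constant. It tends to 0 as $z\to+\infty$, so the difference vanishes on $[0,\infty)$, and thus everywhere. The lemma is proven.

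**Proposition 4 (complete answer for close levels).** *A set of levels $\Lambda\subset[0.95,1]$ is sufficient for two clusters if and only if it has at least four elements and is neither arithmetic nor geometric.*

**Proof of Proposition 4.** Sets with at most two levels are geometric, so necessity follows from Propositions 1–3.

For the converse, let $h$ be continuous on $(0,1)$, and let all $h_\lambda$, $\lambda\in\Lambda$, be symmetric. By Lemmas 1 and 2, it is enough to prove that they are polynomials. Directly from the definition of $h_\lambda$, we have

$$\mu^{-s}h_\lambda(\mu u)-\lambda^{-s}h_\mu(\lambda u)=h_\lambda(u)-h_\mu(u),\qquad0<u<1.\tag{8}$$

*Step 1: four levels give a difference equation.* Let $\lambda_1,\lambda_2,\lambda_3$ be any three distinct levels below 1. Put

$$g_i(v)=\lambda_i^sh_{\lambda_i}(v/\lambda_i),\qquad d_{ij}=\lambda_i(1-\lambda_j),\qquad\Delta_{ij}g(v)=g(v+d_{ij})-g(v).$$

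Here $0<d_{ij}<0.05$. The right-hand side of (8) is symmetric, so its left-hand side is the same at $u$ and $1-u$. Also, $h_\lambda(\mu(1-u))=h_\lambda(\mu u+1-\mu)$, and likewise with $\lambda$ and $\mu$ swapped. For $\lambda=\lambda_i$, $\mu=\lambda_j$, and $v=\lambda_i\lambda_ju$, this yields

$$\Delta_{ij}g_i(v)=\Delta_{ji}g_j(v)\quad\text{for }0<v<\lambda_i\lambda_j,$$

and in particular for $0<v<0.9$. Difference operators commute, so on $(0,0.8)$ we get

$$\Delta_{31}\Delta_{23}\Delta_{12}g_1=\Delta_{31}\Delta_{23}\Delta_{21}g_2=\Delta_{31}\Delta_{32}\Delta_{21}g_3=\Delta_{13}\Delta_{32}\Delta_{21}g_1.$$

The resulting equation for $g_1$ is non-trivial. Indeed, the six numbers $d_{ij}$ have a unique minimum, attained for the smallest $\lambda_i$ and the largest $\lambda_j$, and the term with this shift cannot cancel. The coefficients add up to zero, so at least two terms remain.

By Lemma 4, $g_1$ agrees on $(0.05,0.8)$ with a member of $\mathcal M_{0.15}$. Consequently, each $h_\lambda$ agrees on $(0.06,0.8)$ with some $f_\lambda\in\mathcal M_{0.16}$, where $f_1=0$.

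*Step 2: the functions $f_\lambda$ extend $h_\lambda$.* The function $f_\lambda(u)-f_\lambda(1-u)$ belongs to $\mathcal M_{0.32}$ and vanishes on $(0.2,0.8)$. The difference of the two sides of (8), written for the $f$'s, belongs to $\mathcal M_{0.66}$ and vanishes on $(0.07,0.8)$. By Lemma 4, both are zero. So, the $f_\lambda$ are symmetric and satisfy (8) on all of $\mathbb R$.

The remainders $r_\lambda=h_\lambda-f_\lambda$ are therefore symmetric, satisfy (8), and vanish on $(0.06,0.94)$. Take levels $1>\lambda>\mu$, and let $a\ge0$ be the smallest number for which $r_\lambda$ and $r_\mu$ both vanish on $(a,1-a)$. Suppose that $a>0$.

- For $x$ near $a$, the points $x/\mu$ and $\lambda x/\mu$ lie in $(a,1-a)$. So, (8) at $u=x/\mu$ gives $r_\lambda(x)=0$.
- For $u$ near $1-a$, the points $\lambda u$ and $\mu u$ lie in $(a,1-a)$. So, (8) gives $r_\lambda(u)=r_\mu(u)$.

By symmetry, both remainders vanish near $a$ and near $1-a$, contrary to the choice of $a$. Thus $h_\lambda=f_\lambda$ on $(0,1)$ for all $\lambda\in\Lambda$.

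*Step 3: one meromorphic function describes all the poles.* For meromorphic functions on $\mathbb C$, write $G_1\equiv G_2$ if $G_1-G_2$ has no non-zero poles. Define commuting operators by $U_\lambda G(z)=\lambda^{-s-1}G(z/\lambda)$. Transforming (8) and the symmetry, we get

$$(U_\mu-1)\widehat f_\lambda=(U_\lambda-1)\widehat f_\mu,\qquad\widehat f_\lambda(z)+e^{-z}\widehat f_\lambda(-z)\equiv0.\tag{9}$$

Fix a level $\mu<1$. Note that $(U_\mu-1)G\equiv0$ implies $G\equiv0$: a non-zero pole $z_0$ of $G$ of smallest modulus would give a pole of $(U_\mu-1)G$ at $\mu z_0$.

The functions $U_\mu^{-n}\widehat f_\mu$, $n\ge1$, together have only finitely many non-zero poles in each bounded set. By the Mittag-Leffler theorem, there is a meromorphic $H$ whose principal part at each non-zero point is the sum of their principal parts. By telescoping, $(U_\mu-1)H\equiv\widehat f_\mu$. The first relation in (9) now gives $(U_\mu-1)\bigl(\widehat f_\lambda-(U_\lambda-1)H\bigr)\equiv0$. Hence

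$$\widehat f_\lambda\equiv(U_\lambda-1)H\quad\text{for all }\lambda\in\Lambda.\tag{10}$$

Let $\Phi(z)=H(z)+e^{-z}H(-z)$. Substituting (10) into the second relation in (9), and replacing $z$ with $\lambda z$, we obtain

$$H(z)+e^{-\lambda z}H(-z)\equiv\lambda^{s+1}\Phi(\lambda z)\quad\text{for all }\lambda\in\Lambda.\tag{11}$$

Let $S$ be the set of non-zero points at which $H(z)$ or $H(-z)$ has a pole, and let $T$ be the set of non-zero poles of $\Phi$. Equation (11) gives two rules, valid for all $\lambda,\nu\in\Lambda$:

- (a) If $t\in T$, then $t/\lambda\in S$.
- (b) If $z\in S$, $\lambda z\notin T$, and $\nu z\notin T$, then $(\lambda-\nu)z\in2\pi\mathrm i\mathbb Z$.

Rule (b) holds because, when $e^{-\lambda z}\ne e^{-\nu z}$, the two equations (11) can be solved for $H(z)$ and $H(-z)$, showing that neither has a pole at this point.

*Step 4: there are no non-zero poles.* List the levels as $1=\lambda_0>\lambda_1>\ldots>\lambda_k$, where $k\ge3$. Suppose that $T$ is non-empty, and take $t\in T$ of smallest modulus.

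By (a), $t\in S$, while $\lambda_jt\notin T$ for $j\ge1$. By (b), the number $\delta=2\pi\mathrm i/t$ is real, and

$$\lambda_j=\lambda_1+n_j\delta\qquad(j\ge1)$$

for distinct integers $n_j$, with $n_1=0$. Next, $t/\lambda_1\in S$, while $\lambda_2t/\lambda_1$ and $\lambda_3t/\lambda_1$ are too small to lie in $T$. By (b), $(n_2-n_3)/\lambda_1$ is an integer, so $\lambda_1$ is rational.

Since $\Lambda$ is not arithmetic, $\delta$ must be irrational. Therefore $\lambda_3$ is irrational, and so is the ratio of any two of $\lambda_1,\lambda_2,\lambda_3$.

We claim that $T\subset\mathbb Qt$. Otherwise, take $t'\in T\setminus\mathbb Qt$ of smallest modulus. Any of the points $\lambda_1t',\lambda_2t',\lambda_3t'$ that lies in $T$ must lie in $\mathbb Qt$. Their ratios are irrational, so at least two of them, say $\lambda_jt'$ and $\lambda_lt'$, are outside $T$. Since $t'\in S$, rule (b) shows that $(n_j-n_l)t'/t$ is an integer. This contradiction proves the claim.

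Now take $z=t/\lambda_3\in S$. The points $\lambda_1z$ and $\lambda_2z$ are outside $\mathbb Qt$, hence outside $T$. By (b), $(n_1-n_2)/\lambda_3$ is an integer, although $\lambda_3$ is irrational. So, $T$ is empty.

If there were a point $z\in S$, rule (b) would now give $(\lambda-1)z\in2\pi\mathrm i\mathbb Z$ for all $\lambda\in\Lambda$, making $\Lambda$ arithmetic. Thus $S$ is empty too. By (10) and Lemma 4, all $f_\lambda$, and hence all $h_\lambda$, are polynomials. The proposition is proven.

**Corollary.** *For regular methods, the smallest size of a sufficient set of levels is four for two clusters, and three for any larger number of clusters.*

**Proof of the Corollary.** The lower bounds follow from Propositions 1 and 2. For $c\ge3$, the set $\{1,1/2,1/3\}$ is sufficient by Proposition 1. For $c=2$, take $\{1,\,0.99,\,0.98,\,\sqrt{0.92}\}\subset[0.95,1]$. It is not arithmetic, since $(1-\sqrt{0.92})/0.01$ is irrational. It is not geometric, since the prime 11 occurs in the factorization of $0.99$ but not in that of $0.98$. So, Proposition 4 applies. The corollary is proven.

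*Comment.* Proposition 4 needs some closeness assumption. Suppose that all levels other than 1 are at most $\theta<1/2$. Then every smooth symmetric $h$ supported in $(\theta,1-\theta)$ has $\varphi_\nu[h]=0$ for all $\nu\in\Lambda$, and Lemma 3 shows that $\Lambda$ is not sufficient. Hence $0.95$ cannot be replaced by any number below $1/2$. We have not determined the best constant.

*Comment.* Sufficiency concerns the functions $A$ and $B$, as does the conclusion of [5]. The first example in the proof of Proposition 3 changes $B$ without changing the two-cluster degrees at the given levels. Propositions 2 and 3 also give cases in which the degrees themselves change. We have not classified the arithmetic sets for which this is possible.
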